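\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathcal{E}}
\newcommand{\Ehalf}{\mathcal{E}_{\rm half}}
\newcommand{\Eunan}{\mathcal{E}_{\rm unan}}
\newcommand{\Enull}{\mathcal{E}_{\rm null}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\p}{{\rm P}}
\newcommand{\np}{{\rm NP}}

\title{Unless $\p=\np$, Symmetric, Unanimous, Polynomial-Time Elections
Can Afford Exactly Two Immunities to Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
An election system is immune to a type of control if that attack never
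works, resistant if deciding whether it works is $\np$-hard, and
vulnerable if the attack can work and that decision is easy.
Hemaspaandra, Hemaspaandra, and Rothe built a system that resists all
twenty standard types of control in the unique-winner model. We determine
how many of those resistances can be upgraded to immunities, for systems
that are neutral, voter-anonymous, and unanimous and whose winners can be
found in polynomial time. Unless $\p=\np$, the answer is two.

In such a system, immunity to any one of eighteen types forces
vulnerability to one of three fixed types. The two exceptions are
destructive control by partition of voters and by run-off partition of
candidates, both with ties promoting. We construct such a system that is
immune to both exceptions and resistant to all eighteen other types. It
ignores candidates' names and satisfies the Pareto and majority criteria.
\end{abstract}

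\section{Introduction}
\label{s:intro}

Whoever organizes an election has power over its outcome. Without altering
a single ballot, this person (the chair) may be able to add or remove
candidates or voters, or to split either group for a preliminary round.
Bartholdi, Tovey, and Trick~\cite{btt} began the computational study of
such control in the constructive case, where the chair wants a given
candidate to be the unique winner. Hemaspaandra, Hemaspaandra, and
Rothe~\cite{hhr07} added the destructive case, where the chair wants to
prevent that. Twenty standard types of control resulted. Against each, a
system may have the absolute protection of immunity or the weaker
protection of resistance ($\np$-hardness), or it may be vulnerable.

In their paper on hybrid elections, Hemaspaandra, Hemaspaandra, and
Rothe~\cite{hhr09} asked whether some impossibility theorem keeps a system
with easy winner determination from resisting all twenty types. They showed
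that none does, by combining several systems into one that has the
resistances of them all.

Twenty resistances need not be the best one can do. Resistance is a
worst-case guarantee, and it does little against a chair whose instance is
small or easy. Immunity holds on every instance and against every chair.
Nor is immunity exotic: Condorcet voting is immune to six of the twenty
types and approval voting to eight~\cite{btt,hhr07}. However, both of these
systems are vulnerable to other types. One would like to keep such
immunities and have resistance everywhere else. So we ask:
\begin{quote}
Which of the twenty resistances can be replaced by immunities without
creating a vulnerability?
\end{quote}

Some restriction is needed, since the system that never elects anyone is
immune to everything~\cite{hhr09}. We call a system \emph{fair} if it
treats the voters symmetrically, treats the candidates of each election
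symmetrically, and elects a unanimous first choice. Hybrids of fair systems
are fair. So the class contains the hybrid of plurality and Llull voting,
which resists all twenty types~\cite{hhr09,fhhr}.

For fair systems with polynomial-time winner problems we answer the
question completely. It turns out that there is an impossibility theorem
after all, just beyond the result of~\cite{hhr09}. Nine of the twenty
immunities cannot occur. Nine others can occur, but each of them by itself
hands the chair a polynomial-time algorithm for a different attack that
does work (Theorem~\ref{t:lower}). In particular, a single constructive
immunity already implies a vulnerability. The last two immunities can be
had together, along with resistance to all eighteen other types
(Theorem~\ref{t:upper}). Thus, if $\p\neq\np$, among these systems there is
a unique best pattern of protection that has no vulnerability.

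Both remaining immunities concern partitions in which tied candidates
advance, and our system often declares ties. We show that ties are needed.
A voter-anonymous, unanimous, polynomial-time system with no vulnerability
has no immunity at all if it always picks exactly one winner. The same
holds if it is neutral and almost always has a unique winner in large
random two- and three-candidate elections (Section~\ref{ss:ties}).

The closest earlier work is that of~\cite{hhr09} and~\cite{hhr07}. The
former proves that a candidate-anonymous system immune to constructive
control by deleting candidates never has a unique winner. The latter proves
dualities and implications between susceptibilities, and some of our
easiest cases come from it. Fallback voting~\cite{efrs} and normalized
range voting~\cite{men}, which use richer ballots, resist twenty of
twenty-two types (counting two variants of adding candidates) and are
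vulnerable to the other two. Another line of work determines when two
control problems are equal as sets~\cite{hhm,car,cha}, and Faliszewski,
Hemaspaandra, and Hemaspaandra~\cite{fhh} study how immunity and
vulnerability behave when attacks are combined. Immunities to partition are
also relatives of the classical axioms of path independence~\cite{plo} and
consistency~\cite{you}. We know of no earlier classification of the
immunities that force vulnerabilities, and of no earlier fair
polynomial-time system that has an immunity and resists every type to which
it is not immune.

Section~\ref{s:prelims} gives the definitions, including that of our
system. Section~\ref{s:results} proves the impossibility theorem and then
analyzes the system. Appendix~\ref{a:defer} contains the proofs of the
results on ties.

\section{Elections, Control, and Our System: Definitions and Discussion}
\label{s:prelims}

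\subsection{Elections}

We use the model of~\cite{hhr09}. An election $(C,V)$ consists of a finite
set $C$ of candidates and a possibly empty list $V$ of votes, each a linear
order on $C$. For $T\subseteq C$, the election $(T,V)$ has the votes
restricted to $T$. We write $V+W$ for concatenation and $V-v$ for the
removal of one vote. An election system $\E$ maps each election to a set
$\E(C,V)\subseteq C$ of winners.

Since unique winners are our main concern, we say that $c$ \emph{carries}
$(C,V)$ if $\E(C,V)=\{c\}$. When one component is clear, we speak of
carrying $C$ or carrying $V$. We say that $c$ \emph{beats} $d$ in $V$ if
$c$ carries $(\{c,d\},V)$. Beating is defined by $\E$, which need not be
majority rule on two candidates. In contrast, a \emph{Condorcet winner} is
as usual a candidate who is preferred to each other candidate by more than
half of the voters.

\begin{definition}
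A system is \emph{voter-anonymous} if reordering the list of votes never
changes the winners. It is \emph{neutral} if applying a permutation of $C$
to all the votes applies the same permutation to the winners. It is
\emph{unanimous} if a sole candidate always wins and, whenever $V$ is
nonempty and every vote ranks $c$ first, $c$ carries the election. A system
with all three properties is \emph{fair}.
\end{definition}

A system is \emph{candidate-anonymous}~\cite{hhr09} if it respects every
one-to-one renaming of the candidates, including renamings to names outside
$C$. This is stronger than neutrality. The hybrids of~\cite{hhr09} choose
which constituent to run by looking at the set $C$ of names. So they
preserve fairness, though they may lose candidate-anonymity.

A useful example of a fair system is $\Eunan$. In it a candidate ranked
first by every vote of a nonempty list is the unique winner, and if there
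is no such candidate then everyone wins.

\subsection{Types of Constructive and Destructive Control}

Each control problem has an election and a distinguished candidate in its
input. The constructive (CC) version asks whether some permitted action
makes that candidate the unique winner. The destructive (DC) version asks
whether some permitted action leaves that candidate not the unique winner.
The actions are as follows.

\begin{description}
\item[Adding Candidates (AC).] Add any subset of a given set $D$ of
spoilers. The votes rank $C\cup D$.
\item[Deleting Candidates (DC).] Delete at most a given number of
candidates, not including the distinguished one.
\item[Partition of Candidates (PC).] Split $C$ into $(C_1,C_2)$. The
survivors of $(C_1,V)$ meet all of $C_2$ in a final round.
\item[Run-off Partition of Candidates (RPC).] Split $C$ into $(C_1,C_2)$.
The survivors of $(C_1,V)$ and of $(C_2,V)$ meet in a final round.
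\item[Adding Voters (AV).] Add at most a given number of votes from a given
list $W$ of unregistered votes.
\item[Deleting Voters (DV).] Delete at most a given number of votes.
\item[Partition of Voters (PV).] Split $V$ into $(V_1,V_2)$. The survivors
of $(C,V_1)$ and of $(C,V_2)$ meet in a final round.
\end{description}

Parts may be empty, and final rounds use all of $V$. Each partition action
has two versions. In the ties-eliminate (TE) version only a unique winner
of a subelection survives, and in the ties-promote (TP) version all its
winners do. This gives ten actions and twenty types, with names such as
CC-AC and DC-PV-TP.

Later papers add two types in which the number of added candidates is
bounded~\cite{fhhr}. A system is immune to the bounded version exactly if
it is immune to the unbounded one, and our reductions cover both. So our
results hold for twenty-two types as well, with the same two exceptions.

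\subsection{Immunity, Susceptibility, Vulnerability, and Resistance}

A system is \emph{immune} to a constructive type if no action of that type
ever makes a unique winner of a candidate who was not one. It is immune to
a destructive type if no such action ever deprives a unique winner of that
status. Otherwise it is \emph{susceptible}. A susceptible system is
\emph{vulnerable} if the control problem is in $\p$, and \emph{resistant}
if the control problem is $\np$-hard under polynomial-time many-one
reductions. We call a system \emph{polynomial-time} if its winners can be
computed in polynomial time.

\subsection{The System $\Ehalf$: Definition and Discussion}
\label{ss:system}

Our system is simple on most elections. A candidate with more than half of
the first places is the unique winner. If everyone has fewer than half,
then all candidates with at least one first place tie. All the hardness
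lies in the treatment of a candidate with exactly half.

Consider an election with $m\geq1$ candidates and $n\geq1$ votes. Its
\emph{leader}, if there is one, is a Condorcet winner who is ranked first
in at least $n/2$ votes. The election is \emph{critical} if $m>2n$ and it
has a leader who is ranked first in exactly $n/2$ votes. Its voters then
form two equal \emph{camps}: the \emph{supporters}, who rank the leader
first, and the \emph{dissenters}, who do not.

An election is \emph{anchored} if all its votes rank the same candidate
last. We give each critical election an \emph{index} $k$, and we call some
critical elections \emph{marked}, as follows.
\begin{itemize}
\item If the election is anchored, then $k=\lfloor m/15\rfloor$. It is
marked if, in the votes of at least one of the two camps, exactly $3k$
candidates occur in positions three through five, and either each of them
occurs there once or each of them occurs there twice.
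\item If the election is not anchored, then $k=\lfloor n/6\rfloor$.
Consider the candidates whom exactly three voters prefer to the leader. The
election is marked if each dissenter prefers exactly one of these
candidates to the leader.
\end{itemize}
A critical election is \emph{void} if it is marked and $k$ is odd, or if it
is unmarked and $k$ is even. No other election is void.

\begin{definition}
In $\Ehalf$, if there are no votes then all candidates win. If there is a
leader and the election is not void, then the leader is the unique winner.
In every other case, the winners are the candidates who are ranked first in
at least one vote.
\end{definition}

Clearly $\Ehalf$ is polynomial-time, fair, and candidate-anonymous, and it
has a winner whenever there is a candidate. It satisfies the majority
criterion: A candidate ranked first in more than half of the votes is the
leader of a noncritical election, and so carries it. When there is at least
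one vote, every winner is someone's first choice, and so it satisfies the
Pareto criterion (no winner is ranked below some one candidate by all the
voters). We will often use these facts about elections with $n\geq1$ votes:
\begin{itemize}
\item There are at most $n$ winners, and a leader is always among them.
\item Only a leader can carry the election, and the leader does so exactly
if the election is not void.
\item The leader remains the leader when other candidates are removed.
\end{itemize}

Like the hybrids of~\cite{hhr09}, $\Ehalf$ is meant to settle what is
possible, and we do not propose it for use. It borrows two ideas from that
paper. One is to select a behavior by a switch that the chair's actions do
not disturb. The other, from the system
$\E_{\text{not-all-one}}$ defined there, is to read an exact cover off
fixed ballot positions. The size condition $m>2n$ is what will give us
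immunity.

We do not use hybridization itself, since it need not preserve either of
the immunities we want. For DC-RPC-TP this is Theorem~3.18
of~\cite{hhr09}. For destructive partition of voters, Theorem~3.17 of that
paper states that immunity is inherited, but its proof overlooks that the
final round may have fewer candidates and so may be sent to a different
constituent. For example, let $\Enull$ be the system with no winners. The
system $\mathit{hybrid}(\Enull,\Eunan)$ runs $\Enull$ if all names are even
and $\Eunan$ otherwise. Both constituents are immune to DC-PV-TE and
DC-PV-TP (see Proposition~\ref{p:unan}). Candidate $0$ carries the election
with two votes $0>1$. But if the votes are separated, then the final round
is $\{0\}$, which has no winner. This does not affect the resistance
results of~\cite{hhr09}.

\section{Upgrading Resistance: Susceptibility, Vulnerability, Immunity, and
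Resistance}
\label{s:results}

Our main results are the following two theorems, which
Table~\ref{tab:main} presents in more detail. Neither needs a
complexity-theoretic assumption.

\begin{theorem}
\label{t:lower}
Let $\E$ be a fair polynomial-time election system. If $\E$ is immune to
any of the twenty types of control other than DC-RPC-TP and DC-PV-TP, then
$\E$ is vulnerable to at least one of DC-AC, DC-PC-TE, and CC-PV-TE.
\end{theorem}

\begin{theorem}
\label{t:upper}
The fair polynomial-time system $\Ehalf$ is immune to DC-RPC-TP and
DC-PV-TP and is resistant to the other eighteen types of control.
\end{theorem}

If $\p\neq\np$, no system is both vulnerable and resistant to the same
type. So we obtain our characterization.

\begin{corollary}
Assume $\p\neq\np$. A fair polynomial-time system that is immune or
resistant to each of the twenty types can be immune only to DC-RPC-TP and
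DC-PV-TP, and there is such a system that is immune to both.
\end{corollary}

\begin{table}[t]
\centering\small
\begin{tabular}{||l||l|l||}
\hline\hline
Control by & Constructive & Destructive\\
\hline\hline
AC & DC-AC (\ref{l:hered}) & impossible (\ref{l:susc})\\ \hline
DC & impossible (\ref{l:susc}) & DC-AC (\ref{l:hered})\\ \hline
PC-TE & impossible (\ref{l:susc}) & DC-AC (\ref{l:hered})\\ \hline
PC-TP & DC-AC or DC-PC-TE (\ref{l:pair}, \ref{l:cand})
      & DC-AC or DC-PC-TE (\ref{l:pair}, \ref{l:cand})\\ \hline
RPC-TE & impossible (\ref{l:susc}) & DC-AC (\ref{l:hered})\\ \hline
RPC-TP & DC-AC or DC-PC-TE (\ref{l:pair}, \ref{l:cand})
       & \textbf{attained by} $\Ehalf$ (\ref{l:immune})\\ \hline
AV & impossible (\ref{l:susc}) & impossible (\ref{l:susc})\\ \hline
DV & impossible (\ref{l:susc}) & impossible (\ref{l:susc})\\ \hline
PV-TE & impossible (\ref{l:susc}) & CC-PV-TE (\ref{l:dcpv})\\ \hline
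PV-TP & DC-AC or DC-PC-TE (\ref{l:pair}, \ref{l:ccpv})
      & \textbf{attained by} $\Ehalf$ (\ref{l:immune})\\
\hline\hline
\end{tabular}
\caption{The price of each immunity for a fair polynomial-time system. An
entry that names control types gives the vulnerability that the immunity
forces. ``Impossible'' means that no fair system has the immunity. The
numbers refer to lemmas.}
\label{tab:main}
\end{table}

\subsection{Susceptibility}

We first dispose of the nine immunities that cannot occur. The cases CC-DC
and DC-AC are from~\cite[Theorem~4.3]{hhr07}.

\begin{lemma}
\label{l:susc}
Every unanimous system is susceptible to CC-DC, DC-AC, CC-AV, DC-DV, CC-DV,
and DC-AV. Every fair system is also susceptible to CC-PC-TE, CC-RPC-TE,
and CC-PV-TE.
\end{lemma}

\begin{proof}
With the single vote $a>b$, candidate $b$ carries $\{b\}$ but not
$\{a,b\}$. This gives CC-DC and DC-AC. Now fix the candidate set $\{a,b\}$.
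Some candidate fails to carry the empty list but carries a one-vote list,
which gives CC-AV and DC-DV. Some candidate fails to carry the list
$(a>b,\ b>a)$ but carries one of its one-vote sublists, which gives CC-DV
and DC-AV.

For the second statement, let $V$ consist of all six orders of $\{a,b,c\}$.
By symmetry no one carries $\{a,b,c\}$ or $\{b,c\}$. So under TE the
partition $(\{b,c\},\{a\})$ makes $a$ the unique winner. Next let $V_1$
consist of the two votes with $a$ first, and let $V_2$ be the rest. Then
$a$ carries $V_1$. Neither $b$ nor $c$ carries $V_2$, since exchanging them
only reorders $V_2$. So under TE $a$ is the only survivor.
\end{proof}

The remaining cases of Theorem~\ref{t:lower} are not vacuous.

\begin{proposition}
\label{p:unan}
$\Eunan$ is immune to the other eleven types.
\end{proposition}

\begin{proof}
We may assume there are at least two candidates, so that a unique winner is
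a unanimous first choice. Such a candidate remains one when other
candidates are removed and when we pass to a nonempty sublist of the votes.
This gives immunity to CC-AC, DC-DC, and the six destructive partition
types. Under TP every voter's first choice reaches the final round (and
everyone does if there are no voters). So a candidate who carries the final
round was a unanimous first choice to begin with. This gives the three
constructive TP types.
\end{proof}

\subsection{Vulnerability}

Call a system \emph{hereditary} if whenever $c$ carries $(C,V)$, it carries
$(T,V)$ for all $T$ with $c\in T\subseteq C$. This is the Unique-WARP
property of~\cite{hhr07}.

\begin{lemma}
\label{l:hered}
A unanimous polynomial-time system that is immune to CC-AC, DC-DC,
DC-PC-TE, or DC-RPC-TE is vulnerable to DC-AC.
\end{lemma}

\begin{proof}
Suppose $c$ carries $C$ but not $T$, where $c\in T\subseteq C$. Adding
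$C-T$ to $T$, deleting $C-T$ from $C$, and using the partition $(T,C-T)$
show susceptibility to all four types. So the system is hereditary. Hence
adding some spoilers from $D$ to $C$ can stop $c$ if and only if $c$ does
not carry $C\cup D$. This can be tested in polynomial time, and
susceptibility holds by Lemma~\ref{l:susc}.
\end{proof}

A weaker property is enough to cause a vulnerability. Call a system
\emph{weakly hereditary} if whenever $c$ carries $(C,V)$ \emph{and beats
every other member of $C$}, it carries $(T,V)$ for all $T$ with
$c\in T\subseteq C$.

\begin{lemma}
\label{l:pair}
A unanimous, weakly hereditary, polynomial-time system is vulnerable to
DC-AC or to DC-PC-TE.
\end{lemma}

\begin{proof}
As observed in~\cite{hhm}, DC-PC-TE succeeds against $c$ exactly if $c$
fails to carry some $T$ with $c\in T\subseteq C$. Indeed, given such a $T$
the partition $(T,C-T)$ eliminates $c$, and if there is none then $c$
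carries every round it takes part in. In a weakly hereditary system it
suffices to test $T=C$ and the two-element sets, so the problem is in $\p$.
If the system is susceptible to DC-PC-TE we are done. If it is immune, then
Lemma~\ref{l:hered} applies.
\end{proof}

\begin{lemma}
\label{l:cand}
A unanimous system that is immune to DC-PC-TP, CC-PC-TE, CC-PC-TP,
CC-RPC-TE, or CC-RPC-TP is weakly hereditary.
\end{lemma}

\begin{proof}
Let $c$ carry $C$ and beat every other member of $C$.

Assume immunity to DC-PC-TP. Suppose $c$ carries $T\subseteq C$ and
$x\in T-\{c\}$. The partition $(\{c,x\},T-\{c,x\})$ has final round
$T-\{x\}$, and by immunity $c$ carries it. The claim follows by downward
induction from $T=C$.

Assume one of the four constructive immunities. Suppose $c$ carries
$T\subseteq C$ and $x\in C-T$. The partition $(T,\{x\})$ of $T\cup\{x\}$
has final round $\{c,x\}$, which $c$ carries. By immunity, $c$ carries
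$T\cup\{x\}$. The claim follows by upward induction from $T=\{c\}$.
\end{proof}

The two remaining cases concern partition of voters, and here we use
symmetry. The first shows that an immunity to voter control makes a type of
candidate control easy.

\begin{lemma}
\label{l:ccpv}
A fair system that is immune to CC-PV-TP is weakly hereditary.
\end{lemma}

\begin{proof}
We show that $a$ can beat $b$ only if no voter prefers $b$ to $a$. This
suffices. By neutrality no one beats anyone in the empty list, so a
candidate who beats all of its one or more rivals is then the unanimous
first choice of a nonempty list, and carries every subset containing it.

Immunity gives the following rule.
\begin{quote}
$(*)$ If $c$ carries $(C,V_1)$, $x$ carries $(C,V_2)$, and either $x=c$ or
$c$ beats $x$ in $V_1+V_2$, then $c$ carries $(C,V_1+V_2)$.
\end{quote}
Fix $a$ and $b$. Call a pair $(p,q)$ \emph{good} if $a$ beats $b$ when $p$
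voters prefer $a$ and $q$ prefer $b$. This is well defined by
voter-anonymity. The pair $(1,0)$ is good, and by $(*)$ with $x=c=a$, sums
of good pairs are good. Suppose for a contradiction that $(t,s)$ is good
with $s\geq1$. We may assume $t\geq1$. Then
\begin{equation}
\label{e:good}
(p,js)\text{ is good whenever }j\geq1\text{ and }p\geq jt.
\end{equation}

Let $C\supseteq\{a,b\}$, and let $c$ and $x$ be any two distinct members of
$C$. We claim:
\begin{quote}
$(**)$ Suppose $c$ carries $(C,V)$, and $W$ is a nonempty list of votes
that rank $x$ first. If the numbers of votes in $V+W$ that prefer $c$ to
$x$ and $x$ to $c$ form a good pair, then $c$ carries $(C,V+W)$.
\end{quote}
For $(c,x)=(a,b)$ this follows from $(*)$ and unanimity. For other pairs,
apply a permutation of $C$ taking $(c,x)$ to $(a,b)$, and use neutrality.

Now let $N=t^3$ and $C=\{a,b,x_1,\ldots,x_N\}$. Consider these lists, where
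``$\cdots$'' stands for the remaining candidates in any order:
\[
\begin{array}{lll}
A: & t^2s\text{ votes} & a>b>\cdots,\\
B: & ts\text{ votes} & b>a>\cdots,\\
X_i\ (1\leq i\leq N): & s\text{ votes} & x_i>b>a>\cdots.
\end{array}
\]
We assemble their union in two ways, using $(**)$ and~\eqref{e:good} at
each step.

Candidate $a$ carries $A$. Adding $B$ gives the good pair $(t^2s,ts)$ for
$a$ against $b$. Then add $X_1,\ldots,X_N$ in turn. When $X_i$ is added,
exactly $s$ votes prefer $x_i$ to $a$ and at least $t$ prefer $a$ to $x_i$.
So $a$ carries the union.

Candidate $b$ carries $B$. Add $X_1,\ldots,X_N$ in turn, which is allowed
for the same reason. Finally add $A$. The pair for $b$ against $a$ is
$(ts+t^3s,\ t^2s)$, which is good. So $b$ carries the union too. By
voter-anonymity this is a contradiction.
\end{proof}

\begin{lemma}
\label{l:dcpv}
A fair polynomial-time system that is immune to DC-PV-TE is vulnerable to
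CC-PV-TE.
\end{lemma}

\begin{proof}
Susceptibility holds by Lemma~\ref{l:susc}. One-candidate instances are
trivial, so all candidate sets below have at least two members. In
particular, no one carries the empty list. We establish five facts.
\begin{enumerate}
\item[(a)] \emph{If $c$ carries $V_1+V_2$, then $c$ carries $V_1$ or
$V_2$.} Otherwise this partition would eliminate $c$.

\item[(b)] \emph{If $c$ carries $V$ and a vote $v$ in $V$ ranks $d\neq c$
first, then $c$ carries $V-v$, and $c$ beats $d$ in $V$.} Since $d$ carries
the one-vote list $v$, the first part follows from~(a). The partition
$(v,V-v)$ thus has final round $\{c,d\}$, and by immunity $c$ carries it.

\item[(c)] \emph{If $c$ carries $V$, then some vote in $V$ ranks $c$
first.} Otherwise, by repeated use of~(b), $c$ would carry the empty list.

\item[(d)] \emph{If $c$ beats $d$ in $V$, then more than half of the votes
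prefer $c$ to $d$.} Otherwise apply~(b) on the candidate set $\{c,d\}$,
removing votes $d>c$ until the two kinds of votes are equally numerous.
Then $c$ would carry a symmetric election, contrary to fairness.

\item[(e)] \emph{If $d$ carries $U$ and the vote $v$ ranks $c\neq d$ first,
then $c$ does not carry $U+v$.} Suppose it does. By~(b), we can remove from
$U$ every vote whose first choice is neither $c$ nor $d$, and $d$ will
still carry $U$ and $c$ will still carry $U+v$. Let $p$ and $q$ be the
numbers of votes in $U$ that rank $c$ and $d$ first, respectively. By~(c),
$q\geq1$. So by~(b) and~(d) applied to $U+v$, we have $p+1>q$, and thus
$p\geq q\geq1$. But then~(b) and~(d) applied to $U$ give $q>p$, a
contradiction.
\end{enumerate}

We claim that if any partition of $V$ makes $c$ the unique winner under TE,
then some partition of the form $(v,V-v)$ does. These can all be tried in
polynomial time, so the claim proves the lemma.

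Let $(V_1,V_2)$ succeed, where without loss of generality $c$ carries
$V_1$. By~(c), some vote $v$ in $V_1$ ranks $c$ first. Suppose $(v,V-v)$
fails. Then $V-v$ is carried by some $d\neq c$ whom $c$ does not beat in
$V$. This $d$ does not carry $V_2$, since otherwise $(V_1,V_2)$ would have
the same final round and would also fail. So by~(a), $d$ carries $V_1-v$.
Since $c$ carries $V_1$, this contradicts~(e).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Lemma~\ref{l:susc} excludes nine of the eighteen immunities.
Lemma~\ref{l:hered} handles four more. Lemmas~\ref{l:pair}
and~\ref{l:cand} handle DC-PC-TP, CC-PC-TP, and CC-RPC-TP.
Lemmas~\ref{l:pair} and~\ref{l:ccpv} handle CC-PV-TP, and
Lemma~\ref{l:dcpv} handles DC-PV-TE.
\end{proof}

\subsection{Immunity}

We turn to Theorem~\ref{t:upper}. The immunities of $\Ehalf$ do not depend
on which critical elections are void. They hold because too few candidates
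survive the first round for the final round to be critical.

\begin{lemma}
\label{l:immune}
$\Ehalf$ is immune to DC-RPC-TP and DC-PV-TP.
\end{lemma}

\begin{proof}
Let $c$ carry $(C,V)$. The case $\|C\|=1$ is trivial. Otherwise there are
$n\geq1$ votes, and $c$ is the leader of $(T,V)$ whenever
$c\in T\subseteq C$. So $c$ carries every final round that contains $c$ and
has at most $2n$ candidates.

In a run-off partition of candidates, $c$ leads its own part and so
survives. Each part has at most $n$ winners. Thus $c$ carries the final
round.

Now consider a partition $(V_1,V_2)$ of the voters. If a part is empty,
then everyone survives and the final round is $(C,V)$. Otherwise there are
at most $\|V_1\|+\|V_2\|=n$ survivors. In some part $c$ is ranked first by
at least half of the votes. No other candidate is a Condorcet winner of
that part, so $c$ is among its winners. Again $c$ carries the final round.
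\end{proof}

\subsection{Resistance}

All our reductions are from the following problem, which Gonzalez proved
$\np$-complete~\cite{gon}.

\subsubsection*{Restricted Exact Cover by Three-Sets}
\begin{description}
\item[Given:] A set $B=\{e_1,\ldots,e_{3k}\}$ and a family
$\cS=\{S_1,\ldots,S_{3k}\}$ of three-element subsets of $B$, such that each
element lies in exactly three members of $\cS$.
\item[Question:] Is there an exact cover, that is, a subfamily of $k$ sets
whose union is $B$?
\end{description}

We treat members of $\cS$ with different subscripts as different objects.
Adding three new elements and three copies of the set they form increases
$k$ by one and preserves the answer. So in each reduction we may assume
that $k\geq2$ and that $k$ has whichever parity we wish. Note that a
subfamily covers each element exactly twice if and only if its complement
in $\cS$ is an exact cover.

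In every instance we construct, the chair's goal fails to hold in the
uncontrolled election. So the image of any yes-instance also shows
susceptibility. A set written inside a vote stands for its members in any
order.

\begin{lemma}
\label{l:rescand}
$\Ehalf$ is resistant to all types of candidate control other than
DC-RPC-TP.
\end{lemma}

\begin{proof}
Let $Z$ be the union of three disjoint \emph{blocks} $Z_1,Z_2,Z_3$, each of
$24k+1$ dummy candidates. For $j>3$ put $Z_j=\emptyset$. Let
$C=\{b,c,d\}\cup\cS\cup Z$. The list $V$ has $n=6k$ votes:
\begin{enumerate}
\item one \emph{base vote} $c>d>b>Z>\cS$,
\item $3k-1$ \emph{base votes} $d>b>Z>\cS>c$, and
\item for each $j$, $1\leq j\leq3k$, an \emph{element vote}
\[
(Z-Z_j)>c>\{S\in\cS\mid e_j\in S\}>d>b>\cdots.
\]
\end{enumerate}
Call $T\subseteq C$ \emph{large} if $\|T\|>12k=2n$, and \emph{broad} if it
is large and meets at least two blocks. Every large set contains a dummy.
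If $T$ is broad, then every element vote in $(T,V)$ ranks a dummy first.

\begin{claim}
\label{c:cand}
Let $d\in T\subseteq C-\{c\}$.
\begin{enumerate}
\item If $k$ is odd, then $d$ fails to carry $T$ if and only if $T$ is
large and $T\cap\cS$ is an exact cover.
\item If $k$ is even and $T$ is broad, then $d$ carries $T$ if and only if
$T\cap\cS$ is an exact cover.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Claim~\ref{c:cand}]
In $(T,V)$, candidate $d$ is first in all $3k$ base votes, and each other
candidate is below $d$ in some element vote. So $d$ is the leader. The
election is critical exactly if $T$ is large and no element vote ranks $d$
first. This holds if $T$ is broad, and it holds if $T$ is large and
$T\cap\cS$ is an exact cover.

Suppose the election is critical, so the dissenters are the element voters.
The last candidate of a base vote is a dummy or a member of $\cS$, and each
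such candidate is above $d$ in some element vote. So the election is not
anchored, and its index is $k$. The number of voters who prefer $x$ to $d$
is $0$ for $x=b$, is $3k-1>3$ for a dummy $x$, and is $3$ for $x\in\cS$.
Hence the election is marked exactly if $T\cap\cS$ is an exact cover. Both
parts now follow from the definition of a void election.
\end{proof}

\emph{Adding and deleting candidates.} The distinguished candidate is $d$.
We take $k$ odd for destructive control and $k$ even for constructive
control. For adding candidates, start with $\{d\}\cup Z$ and let $\cS$ be
the spoilers (with bound $k$ in the bounded version). For deleting
candidates, start with $C-\{c\}$ and allow $2k$ deletions. In both cases
every set the chair can reach is broad, contains $d$, and omits $c$. Also,
$\{d\}\cup Z\cup\cS'$ can be reached for each exact cover $\cS'$. By
Claim~\ref{c:cand}, the chair can succeed exactly if an exact cover exists.

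\emph{DC-PC-TE, DC-RPC-TE, DC-PC-TP, CC-PC-TE, and CC-RPC-TE.} Take $k$ odd
and use the election $(C-\{c\},V)$, which $d$ carries. The distinguished
candidate is $d$ in the destructive cases and $b$ in the constructive ones.

If there is no exact cover, then $d$ carries every subset containing it. So
$d$ is the unique winner under every partition, and the chair fails in all
five cases.

If $\cS'$ is an exact cover, let $C_1=\{d\}\cup Z\cup\cS'$ and
$C_2=\{b\}\cup(\cS-\cS')$. The election $(C_1,V)$ is void, so under TE it
has no survivor. In $(C_2,V)$, candidate $b$ is first in all base votes and
is above each other candidate in some element vote. So $b$ is the leader,
and since $C_2$ is not large, $b$ carries it. Thus $b$ is the unique winner
in the four TE cases. For DC-PC-TP, use instead the first part
$\{b,d\}\cup(\cS-\cS')$, which $d$ carries. The final round is then
$\{d\}\cup Z\cup\cS'$, which $d$ does not carry.

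\emph{CC-PC-TP and CC-RPC-TP.} Take $k$ even, use the election
$(C-\{b\},V)$, and let $c$ be the distinguished candidate. Among any set of
candidates that contains $c$ and no dummy, $c$ is first in at least $3k+1$
votes, and so $c$ carries that set. If a dummy is present, then $c$ is
first in at most two votes and does not carry the set.

If $\cS'$ is an exact cover, use $C_1=\{d\}\cup Z\cup\cS'$ and
$C_2=\{c\}\cup(\cS-\cS')$. By Claim~\ref{c:cand}, only $d$ survives $C_1$.
In both types the final round contains $c$ and no dummy, so $c$ carries it.

Suppose there is no exact cover. We show that a dummy always reaches the
final round. First, every broad $T\subseteq C-\{b\}$ has a dummy among its
winners. Since the element votes rank dummies first, this could fail only
if some nondummy leader carried $T$. That leader would be first in all base
votes. So it would be $d$, with $c\notin T$, contrary to
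Claim~\ref{c:cand}. Now, in a partition of candidates, either $C_2$
contains a dummy or $C_1\supseteq Z$ is broad. In a run-off partition, each
of the three blocks has more than $12k$ members in one of the two parts, so
some part is broad. In each case the chair fails.
\end{proof}

\begin{lemma}
\label{l:resvote}
$\Ehalf$ is resistant to all types of voter control other than DC-PV-TP.
\end{lemma}

\begin{proof}
Let $C$ have exactly $15k$ candidates: the elements of $B$, candidates
$c,d,z,y_1,\ldots,y_{3k}$, a set $F$ of three further candidates, and
enough dummies. For $T\in\cS\cup\{F\}$ and $x\in\{c,y_1,\ldots,y_{3k}\}$,
define the votes
\[
[d,T]:\ d>c>T>\cdots>z
\qquad\text{and}\qquad
[x,T]:\ x>d>T>\cdots>z.
\]
We call such a vote \emph{blank} if $T=F$, and a \emph{set vote} otherwise.
A candidate is preferred to $d$ only in the votes that rank that candidate
first.

All our lists have $n\leq6k+1$ votes, so $15k>2n$. Call such a list
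\emph{balanced} if exactly half of its votes rank $d$ first, the other half
has at least two different first choices, and one of these halves is blank
while the other consists of set votes for distinct members of $\cS$.

\begin{claim}
\label{c:vote}
If $U$ is balanced, then $(C,U)$ is critical, with leader $d$ and index
$k$. It is marked if and only if the members of $\cS$ occurring in $U$ form
an exact cover or the complement of one.
\end{claim}

\begin{proof}[Proof of Claim~\ref{c:vote}]
Every other candidate is first in fewer than half of the votes, so $d$ is a
Condorcet winner and hence the leader. The election is critical and
anchored, so its index is $k$. In the blank camp only $3<3k$ candidates
occur in positions three through five. The other camp meets the marking
condition exactly if its sets cover every element of $B$ once or cover
every element of $B$ twice.
\end{proof}

\emph{Adding and deleting voters.} The distinguished candidate is $d$, and
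the instances are as follows. Here $i$ ranges over $1,\ldots,3k$ and $j$
over $1,\ldots,k$, with one vote for each value.
\[
\begin{array}{l|l|l|l|l}
\text{Type} & k & \text{Votes} & \text{Unregistered} & \text{Bound}\\ \hline
\text{DC-AV} & \text{odd} & k\text{ copies of }[d,F] & [y_i,S_i] & k\\
\text{DC-DV} & \text{odd} & [d,S_i]\text{ and }[y_j,F] & & 2k\\
\text{CC-AV} & \text{even} & [y_j,F] & [d,S_i] & k\\
\text{CC-DV} & \text{even} & [y_i,S_i]\text{ and }k\text{ copies of }[d,F] & & 2k
\end{array}
\]
In the destructive cases $d$ starts with more than half of the first
places, and in the constructive cases with fewer than half. In each case
this remains so, and the chair fails, unless the whole bound is spent on
adding or deleting set votes. The result is then a balanced list with $k$
set votes, and these can be any $k$ of the $3k$. By Claim~\ref{c:vote} and
the parity of $k$, the chair succeeds exactly if they form an exact cover.

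\emph{DC-PV-TE.} Take $k$ odd. Let $V$ consist of $[d,S_i]$ and $[y_i,F]$
for $1\leq i\leq3k$, and let $d$ be distinguished. The list $V$ is balanced
and unmarked, so $d$ carries it.

Given an exact cover, put its $k$ set votes and $k$ blank votes in $V_1$,
and the rest in $V_2$. Both parts are balanced and marked, and so void. No
one survives.

Suppose there is no exact cover, and take any partition. Either $d$ has
more than half of the first places in some part, or it has exactly half in
both. In the latter case a part with at least $3k$ votes is balanced and
unmarked. Either way $d$ carries a part. The final round has at most two
candidates and $d$ is its leader, so $d$ carries it.

\emph{CC-PV-TE.} Take $k$ odd. Let $V$ consist of $[d,S_i]$ for
$1\leq i\leq3k$, $[y_j,F]$ for $1\leq j\leq k$, and $2k+1$ copies of
$[c,F]$. Let $c$ be distinguished. It is not a leader of $V$.

Given an exact cover, let $V_2$ consist of its set votes and all the votes
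$[y_j,F]$. This part is void. In the other part $c$ is first in $2k+1$ of
the $4k+1$ votes. So $c$ is the only survivor.

Suppose there is no exact cover, and let $c$ carry one part, say $V_1$.
Then $c$ is a Condorcet winner of $V_1$, and so, by comparison with $d$, it
is first in more than half of $V_1$. In particular $V_2$ is nonempty. For a
list $U$, let $\delta(U)$ be the number of its votes that rank $d$ first
minus the number that do not. We have $\delta(V)=-1$ and
$\delta(V_1)\leq-1$, so $\delta(V_2)\geq0$. If $\delta(V_2)>0$, then $d$
carries $V_2$. If $\delta(V_2)=0$, then $\delta(V_1)=-1$, and the majority
of $c$ in $V_1$ leaves no room there for any vote $[y_j,F]$. So $V_2$
contains all $k\geq2$ of these votes and is balanced. It is unmarked, so
again $d$ carries it. The final round is thus $\{c,d\}$, in which $d$ gets
$4k$ of the $6k+1$ votes. The chair fails.

\emph{CC-PV-TP.} Take $k$ even. Let $V$ consist of $[y_i,S_i]$ for
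$1\leq i\leq3k$ and $k$ copies of $[d,F]$. Let $d$ be distinguished. It is
not a leader of $V$. Note that $y_i$ can be a leader only of a one-vote
list.

Given an exact cover, let $V_1$ consist of its set votes and all the blank
votes. This part is balanced and marked, so $d$ carries it. The winners of
the other part are its $2k$ first choices. In the final round $d$ is first
in $2k$ of the $4k$ votes, and each other candidate is preferred to $d$ in
just one. So $d$ is the leader. There are only $2k+1$ candidates, so $d$
carries the final round.

Suppose there is no exact cover, and take any partition. A candidate $y_i$
can be eliminated only if $d$ carries the part containing $[y_i,S_i]$. If
$d$ carries a part, then it has more than half of the first places there,
since a part that it led with exactly half would be balanced and unmarked,
and so void. Such a part therefore has fewer set votes than blank votes.
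Thus fewer than $k$ of the $y_i$ are eliminated in all. So in the final
round $d$, if present, is first in fewer than $2k$ of the $4k$ votes. The
chair fails.
\end{proof}

Lemmas~\ref{l:immune}, \ref{l:rescand}, and~\ref{l:resvote} prove
Theorem~\ref{t:upper}. Since $\Ehalf$ is polynomial-time, its eighteen hard
control problems are in fact $\np$-complete.

\subsection{Systems with Few Ties}
\label{ss:ties}

One might hope to get the same protection from a more decisive system. The
following two results, whose proofs are in Appendix~\ref{a:defer}, show
that two natural ways of asking for decisiveness each remove the last two
immunities.

Call a system \emph{resolute} if every election with at least one candidate
has exactly one winner. Such a system cannot be both neutral and
voter-anonymous, so here we drop neutrality. This allows, for example,
breaking ties alphabetically.

\begin{theorem}
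\label{t:resolute}
A resolute, voter-anonymous, unanimous, polynomial-time system that is
immune to any of the twenty types is vulnerable to DC-AC, DC-PC-TE, or
DC-AV.
\end{theorem}

Say that a system has \emph{rare ties} if, for each set of two or three
candidates, the probability that $n$ independent, uniformly random votes
yield a unique winner tends to $1$ as $n\to\infty$.

\begin{theorem}
\label{t:rare}
A fair system with rare ties is susceptible to DC-RPC-TP and DC-PV-TP.
Hence, by Theorem~\ref{t:lower}, a fair polynomial-time system that has
rare ties and no vulnerability has no immunity.
\end{theorem}

\section{Conclusions}

For fair polynomial-time systems in the unique-winner model, and assuming
$\p\neq\np$, the twenty resistances of~\cite{hhr09} can be improved in
exactly two places without creating a vulnerability, and $\Ehalf$ makes
both improvements at once. Table~\ref{tab:main} gives the price of every
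other immunity. So although hybridization can collect the resistances of
several systems, no method of combination within this class can in general
collect their immunities as well.

We leave open the best pattern of protection in the nonunique-winner model,
the largest number of immunities compatible with a given positive number of
vulnerabilities, and whether a natural system can match $\Ehalf$.

\appendix
\section{Deferred Proofs from Section~\ref{ss:ties}}
\label{a:defer}

\begin{proof}[Proof of Theorem~\ref{t:resolute}]
For a resolute system TE and TP coincide. The first statement of
Lemma~\ref{l:susc} and Lemmas~\ref{l:hered}--\ref{l:cand} do not use
neutrality, so they cover all sixteen types other than partition of voters.

Each of the four remaining immunities says, for a resolute system, that
partitioning the voters never changes the winner. Assume this. We show that
DC-AV is in $\p$; susceptibility holds by Lemma~\ref{l:susc}. Suppose $c$
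carries $U$ and the vote $w$ ranks $d$ first. The partition $(U,w)$ shows
that $c$ carries $U+w$ if and only if $d=c$ or $c$ beats $d$ in $U+w$.

Consider an instance with distinguished candidate $c$, registered votes
$V$, unregistered votes $W$, and bound $k$. If $c$ does not carry $V$,
accept. Otherwise, we claim that control is possible exactly if there are a
sublist $W'$ of $W$ with $\|W'\|\leq k$ and a vote $w$ in $W'$ whose first
choice $d\neq c$ is not beaten by $c$ in $V+W'$. If control is possible,
take a minimal successful $W'$ and any $w$ in it, and apply the observation
above to $U=V+W'-w$. Conversely, given such $W'$ and $w$, either $c$ fails
to carry $V+W'-w$, or by the observation it fails to carry $V+W'$.

By voter-anonymity, whether $c$ beats a given $d$ depends only on how many
votes prefer each to the other. So it suffices to try each $w$, together
with each feasible choice of the numbers of further added votes that prefer
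$c$ to $d$ and $d$ to $c$. This takes polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rare}]
Fix three candidates, and let $V=(v_1,\ldots,v_n)$ be uniformly random. Let
$p_n$ be the probability that some candidate beats both of the others. We
show that either immunity gives $p_n\to1$, and then that this is
impossible.

Assume immunity to DC-RPC-TP. With probability tending to $1$, the election
and its three two-candidate subelections all have unique winners. Let $x$
carry the election and let $y\neq x$. Since $x$ must survive the partition
that has $\{x,y\}$ as a part, $x$ beats $y$. Thus $p_n\to1$.

Assume immunity to DC-PV-TP, and fix $r$. With probability at least
$1-3(2/3)^r-o(1)$, each of $V,V-v_1,\ldots,V-v_r$ has a unique winner and
each candidate is first in one of $v_1,\ldots,v_r$. Let $x$ carry $V$, let
$y\neq x$, and choose $i\leq r$ such that $v_i$ ranks $y$ first. The final
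round of $(v_i,V-v_i)$ consists of $y$ and at most one other candidate. By
immunity $x$ carries it, so $x$ beats $y$. Since $r$ was arbitrary,
$p_n\to1$.

To bound $p_n$ we use Kalai's Fourier calculation~\cite{kal}. Encode the
voters' preferences between $x$ and $y$ as a vector $\xi\in\{-1,1\}^n$,
with $1$ for $x$. Let $f_{xy}(\xi)$ be $1$ if $x$ beats $y$, be $-1$ if $y$
beats $x$, and be $0$ otherwise. This function is odd by neutrality, so its
Fourier coefficients of even degree vanish. Its total Fourier weight is at
most $1$. It is symmetric by voter-anonymity, so its weight in degree one
is
\[
\frac1n\Bigl(\mathbb{E}\Bigl[f_{xy}(\xi)\sum_i\xi_i\Bigr]\Bigr)^2
\leq\frac1n\Bigl(\mathbb{E}\Bigl|\sum_i\xi_i\Bigr|\Bigr)^2
=\frac2\pi+o(1).
\]
Let $z$ be the third candidate. A voter's inputs to $f_{xy}$ and $f_{xz}$
have correlation $1/3$. Using $\alpha\beta\leq(\alpha^2+\beta^2)/2$, we get
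\[
\mathbb{E}[f_{xy}f_{xz}]
=\sum_{I\subseteq\{1,\ldots,n\}}3^{-\|I\|}\,
 \widehat{f}_{xy}(I)\,\widehat{f}_{xz}(I)
\leq\frac13\cdot\frac2\pi+\frac1{27}\Bigl(1-\frac2\pi\Bigr)+o(1),
\]
which is less than $1/4$ for large $n$. The probability that $x$ beats both
$y$ and $z$ is then at most
$\mathbb{E}[(1+f_{xy})(1+f_{xz})]/4\leq5/16$. Summing over $x$ gives
$p_n\leq15/16$ for large $n$, a contradiction.
\end{proof}

\end{document}
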